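# Lower bounds for the acceleration of Riemannian forward descent and confined proximal methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasan and Wilson (2022) give curvature-free rates for $p$-forward descent algorithms, such as the proximal point method, and ask whether such methods can be accelerated on bounded domains. We show that the forward descent property does not suffice. Our main result concerns the exact proximal map with a fixed parameter $c$, when it may be evaluated only on a sublevel set $\{f\le f(x_0)+H\}$ of diameter at most $D$. Consider a Hadamard manifold with a complete totally geodesic surface through $x_0$, for instance the Euclidean plane. For every finite $H$, no randomised method with $k$ such evaluations and any prescribed number of derivative queries improves on the worst-case error $D^2/(4ck)$ of the proximal point method. The exponent $p-1$ is likewise optimal for every order $p>1$, and the lower bounds hold on sufficiently small balls of every Riemannian manifold of dimension at least two.

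We then consider deterministic methods for functions with $L$-Lipschitz gradients in high-dimensional Euclidean space. For $H\ge D^2/(ck)$, proximal acceleration sets in at $H\asymp LD^2/k^3$, up to a factor $\log^2k$. Under strong convexity, a black-box $2$-forward descent map admits no eventual acceleration beyond what gradients alone provide.

## 1 Introduction

We consider the minimisation of a geodesically convex ($g$-convex) function $f$ over a Riemannian manifold $\mathcal M$. Following the Euclidean work of Wilson et al. (2019), Srinivasan and Wilson (2022) study algorithms that decrease $f$ at each step by a power of the gradient norm. The gradient is measured at the old point for *backward* descent and at the new point for *forward* descent. They give the curvature-free rate $O(k^{1-p})$ for both kinds, assuming that all iterates stay in a bounded set such as the initial sublevel set. Building on Ahn and Sra (2020), they also add momentum to an arbitrary $2$-backward descent map. They close by asking about acceleration of the proximal point and cubic-regularised Newton methods, which are their two examples of forward descent.

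The known positive results use more than forward descent. Güler (1992) attains $O(k^{-2})$ by evaluating the proximal map at extrapolated points, and this order is optimal in high-dimensional Euclidean space (Jang et al., 2023). Wilson et al. (2019) accelerate forward steps that satisfy a stronger inner product inequality. On Hadamard manifolds, Martínez-Rubio and Pokutta (2023) and Han (2026) accelerate proximal and higher-order methods with curvature-dependent constants. The known obstructions on manifolds come from negative curvature. They begin with Hamilton and Moitra (2021) and Criscitiello and Boumal (2022, 2023), were extended to higher-order oracles by Han (2026), and were made tight for Lipschitz functions by Criscitiello (2026) and Wu et al. (2026). They exceed the Euclidean bounds only on domains that are large compared with the curvature scale.

We exhibit an obstruction that needs neither curvature nor high dimension. If the proximal map is available only on a sublevel set, however high, then iterating it is already optimal in the worst case, with the exact constant when $p\le2$. It follows that no black-box scheme accelerates forward descent. Section 2 gives these results with their geometric hypotheses. Section 3 determines, in Euclidean space, how much of the obstruction survives a smoothness assumption.

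### 1.1 Background

**Manifolds and functions.** Unless stated otherwise, $\mathcal M$ is a Hadamard manifold with distance $d$, and $f$ is differentiable and $g$-convex with a minimiser $x^\star$ and minimum $f^\star$. Given an initialisation $x_0$ and a height $H\ge0$, we write
$$A_H=\{x: f(x)\le f(x_0)+H\}.$$

**Descent maps.** Fix $p>1$ and $c>0$, and put $q=p/(p-1)$. A map $G$ is a *$p$-forward descent map* with constant $c$ if
$$f(G(x))\le f(x)-c\,\|\operatorname{grad} f(G(x))\|^{q}\qquad\text{for all }x.$$
It is a *$p$-backward descent map* if this holds with the gradient taken at $x$. The proximal map of order $p$ is
$$P_f(x)=\operatorname*{argmin}_y\ f(y)+\omega(d(x,y)),\qquad \omega(s)=\frac{s^p}{p\,c^{p-1}}.$$
At $y=P_f(x)$, the gradient is a non-negative multiple of $\operatorname{Log}_y(x)$, and $d(x,y)=c\|\operatorname{grad}f(y)\|^{q-1}$. By $g$-convexity, $P_f$ is therefore a $p$-forward descent map with constant $c$.

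## 2 Lower bounds for confined proximal methods and forward descent

We first describe the methods to which the bounds apply.

**Definition 1 (Confined method).** A *local call* at any point $x$ returns the germ of $f$ at $x$, and hence every derivative that exists there. A *step call* at $x$ returns $P_f(x)$ if $x\in A_H$ and is refused otherwise. An *$H$-confined $(k,N)$-method* is a possibly randomised algorithm that adaptively makes at most $k$ step calls and $N$ local calls, and then outputs any point $\hat x$.

Only the step calls are confined, and $c$ is fixed. The basic example is the proximal point method $x_i=P_f(x_{i-1})$. Throughout, $k\ge1$ and $\kappa_p=(p-1)^{p-1}/p^p$, so that $\kappa_2=1/4$.

**Proposition 2 (Rate of the proximal point method).** *If $d(x_0,x^\star)\le D$, then*
$$f(x_k)-f^\star\le C_p\frac{D^p}{(ck)^{p-1}},$$
*where $C_p=\kappa_p$ for $p\le2$ and $C_p=(1-2^{1-q})^{1-p}$ for $p>2$. If $p=2$ and $f$ is $\mu$-strongly $g$-convex, then $f(x_k)-f^\star\le(1+\mu c)^{-2k}(f(x_0)-f^\star)$.*

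For $p=2$, the order $1/k$ on Hadamard spaces is due to Bačák (2013), and the Euclidean constant $1/4$ to Taylor et al. (2017). Our main theorem is the converse.

**Theorem 3 (Lower bound for confined methods).** *Let $x_0$ lie on a complete totally geodesic surface in a Hadamard manifold $\mathcal M$. Fix $p,c,k$, an integer $N\ge0$, and $D>0$, $H\ge0$, $\varepsilon\in(0,1)$.*

*(a) There is a finite family of $C^1$ $g$-convex functions, each with $\operatorname{diam}(A_H)\le D$, with the following property. If $f$ is drawn uniformly from the family, then every $H$-confined $(k,N)$-method satisfies, with probability at least $1-\varepsilon$,*
$$f(\hat x)-f^\star\ge(1-\varepsilon)\,\kappa_p\frac{D^p}{(ck)^{p-1}}.$$

*(b) If $p=2$ and $\mu>0$, there is such a family of $\mu$-strongly $g$-convex functions for which the bound reads*
$$f(\hat x)-f^\star\ge(1-\varepsilon)(1+\mu c)^{-2k}(f(x_0)-f^\star)>0.$$

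**Remark.** For $p\le2$, the minimax error is thus exactly $\kappa_pD^p/(ck)^{p-1}$, whatever the values of $H$ and $N$. The hypothesis covers all Hadamard surfaces, Euclidean and hyperbolic spaces of dimension at least two, and positive definite matrices of size at least two with the affine-invariant metric.

The hard function is a known radial function plus steep walls around a thin random convex set. This set bends away from a geodesic at a sequence of hidden scales. With high probability, an extrapolated point hits a wall, and the wall reveals little about the later scales. The construction is stable under perturbation, which removes the geometric hypothesis on small domains.

**Theorem 4 (Lower bound on every manifold).** *Let $\mathcal M$ be any Riemannian manifold of dimension at least two, and let $x_0\in\mathcal M$. Fix $p,c,k,N,\varepsilon,\mu$ as above, and $h\ge0$. For all sufficiently small $D$, both conclusions of Theorem 3 hold with $H=hD^p$ and with $C^\infty$ functions on the closed ball of radius $2D$ about $x_0$. Calls, outputs and the minimisation defining $P_f$ are restricted to this ball.*

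A forward descent map can be useless outside the initial sublevel set without violating its definition. The next statement therefore needs no confinement.

**Corollary 5 (Forward descent cannot be accelerated as a black box).** *In the setting of Theorem 3 or 4 with $H=0$, consider randomised methods that make $N$ local calls and $k$ calls, at arbitrary points, to a $p$-forward descent map $G$ with constant $c$. There is a finite family of pairs $(f,G)$ for which conclusion (a) holds. For $p=2$ there is one for which (b) holds with the factor $(1+2\mu c)^{-k}$ in place of $(1+\mu c)^{-2k}$.*

**Remark.** The factor $(1+2\mu c)^{-k}$ is exactly the guarantee of Srinivasan and Wilson for $2$-forward descent on $((2\mu)^{-1},2)$-gradient dominated functions. That guarantee, and their exponent $p-1$ in the $g$-convex case, are therefore optimal among all black-box methods. The corollary does not preclude accelerating a particular method, such as cubic-regularised Newton, by using its further structure.

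**Remark.** The forward case of their $g$-convex theorem needs a dependence on the initial gap, which its statement omits and which Wilson et al. (2019) include. Take $f(x)=\cosh(\lambda x)$ on $[-1,1]$, with $x_i=(2q)^{-i}$ for $i\le k$ and $x_i=0$ afterwards. For large $\lambda$ this is a forward descent sequence, and $f(x_k)-f^\star$ is arbitrarily large. The rate $O(D^p/(ck)^{p-1})$ does hold when $\operatorname{diam}(A_0)\le D$ and $f(x_0)-f^\star\le D^p/c^{p-1}$, by Appendix B.1. Our family for (a) satisfies both conditions.

## 3 Acceleration for functions with Lipschitz gradients

The walls in Theorem 3 become steeper as $H$ and $N$ grow. We now bound their steepness and ask how far uphill a method has to go. In this section $\mathcal M$ is Euclidean, $p=2$, and calls of both kinds are counted together.

**Theorem 6 (The height needed for acceleration).** *Consider convex functions with $L$-Lipschitz gradients and a minimiser within distance $D$ of $x_0$.*

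*(a) Suppose that the dimension is at least $3k+3$ and*
$$H+\frac{D^2}{ck}\le\frac{LD^2}{2600\,k^3}.$$
*Then every deterministic $H$-confined method with $k$ calls has error at least $D^2/(48ck)$ on some such function.*

*(b) Suppose that $H\ge D^2/(ck)$, and put $\theta=\sqrt{kH/(8LD^2)}$. In every dimension, a deterministic $H$-confined method with at most $8k$ calls guarantees*
$$f(\hat x)-f^\star\le\frac{D^2}{ck}\max\Big\{\frac{36}{k},\,(1+\theta)^{-k/2}\Big\}.$$
*This is at most $36D^2/(ck^2)$ if also $H\ge128\,LD^2\log^2(k)/k^3$.*

**Remark.** For $H\ge D^2/(ck)$, the optimal rate thus changes from $1/k$ to $1/k^2$ as $H$ grows by a factor $O(\log^2k)$. The threshold can be written as $k\asymp(D/r)^{2/3}$ with $r=\sqrt{H/L}$. The same exponent appears for the ball oracle of Carmon et al. (2020b).

We turn finally to eventual acceleration. In Euclidean space, the scheme of Srinivasan and Wilson converts any $2$-backward descent map into the rate $\exp(-\Omega(k\sqrt{\mu c}))$, independently of $L$. There is no forward analogue.

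**Theorem 7 (No eventual acceleration of forward descent).** *Let $L\ge10^4\mu>0$ and $\mu c\le1/640$, and let the dimension be at least $5k+\sqrt{L/\mu}$. Consider any deterministic method that makes $k$ calls in total, each a local call or a call to $G$ at an arbitrary point. There are a $\mu$-strongly convex $f$ with $L$-Lipschitz gradients and a $2$-forward descent map $G$ with constant $c$ such that*
$$f(\hat x)-f^\star\ge2^{-13}\exp\Big(-k\max\big\{2200\,\mu c,\ 340\sqrt{\mu/L}\big\}\Big)\,(f(x_0)-f^\star)>0.$$

**Remark.** Up to constants, the first term in the exponent is attained by iterating $G$. The second is attained by ignoring $G$ and running the accelerated gradient method (Nesterov, 2018). No combination of the two does better. When $L/\mu\ge(\mu c)^{-2}$, the unaccelerated rate is optimal at every horizon, so no burn-in depending only on $\mu,L,c$ leads to acceleration.

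## 4 Conclusion

Forward and backward descent give the same orders of convergence when iterated, but only backward descent can be accelerated as a black box. For the proximal map with a fixed parameter, worst-case acceleration requires evaluations at points of large function value, and Theorem 6 quantifies how large. We leave three questions open. Does Theorem 3 hold at all scales on every Hadamard manifold of dimension at least two? Is the logarithm in Theorem 6 necessary? Do the lower bounds of Section 3 extend to randomised methods?

## References

- K. Ahn and S. Sra. From Nesterov's estimate sequence to Riemannian acceleration. *COLT*, 2020.
- M. Bačák. The proximal point algorithm in metric spaces. *Israel J. Math.*, 2013.
- M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020a.
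- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020b.
- C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
- C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
- C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*, 2023.
- O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- L. Hamilton and A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.
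- A. Han. The blessing and curse of curvature in higher-order optimization: horospherical versus geodesic convexity. arXiv:2608.06719, 2026.
- U. Jang, S. Das Gupta and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.
- D. Martínez-Rubio and S. Pokutta. Accelerated Riemannian optimization: handling constraints with a prox to bound geometric penalties. *COLT*, 2023.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- M. Solodov and B. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.*, 1999.
- V. Srinivasan and A. Wilson. Sufficient conditions for non-asymptotic convergence of Riemannian optimisation methods. arXiv:2212.05972, 2022.
- A. Taylor, J. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.
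- A. Wilson, L. Mackey and A. Wibisono. Accelerating rescaled gradient descent: fast optimization of smooth functions. *NeurIPS*, 2019.
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184, 2026.

## Appendix A. More definitions

We use the following standard facts about Hadamard manifolds; see Bridson and Haefliger (1999) for background.

- The distance to a non-empty closed $g$-convex set is $g$-convex, and is $C^1$ off the set. The nearest-point projection onto the set is $1$-Lipschitz.
- For $p>1$, the function $d(x,\cdot)^p$ is strictly $g$-convex.
- The cosine inequality $d(y,z)\ge\|\operatorname{Log}_xy-\operatorname{Log}_xz\|$ holds.

Let $\Sigma$ be a complete totally geodesic surface, and let $\gamma$ be a unit-speed geodesic in $\Sigma$ with unit normal field $\mathbf n$. *Fermi coordinates* identify $(t,u)\in\mathbb R^2$ with $\operatorname{Exp}_{\gamma(t)}(u\,\mathbf n(t))$. They cover $\Sigma$, and $|u|$ is the distance to $\gamma$. Every complete geodesic of $\Sigma$ bounds two closed $g$-convex half-planes. A rectangle $[0,R]\times[0,\beta]$ is $g$-convex, being the intersection of three half-planes and a tube around $\gamma$.

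For words over a finite alphabet, $|w|$ is the length of $w$, and $v\succeq w$ means that $v$ extends $w$. The *children* of $w$ are its extensions by one letter. Finally, let $\chi$ be the convex $C^1$ function with $\chi(s)=0$ for $s\le0$, $\chi(s)=s^2/2$ on $[0,1]$, and $\chi(s)=s-\frac12$ for $s\ge1$.

## Appendix B. Proofs for the results in Section 2

### B.1 Proof of Proposition 2

Write $e_i=f(x_i)-f^\star$, $g_i=\|\operatorname{grad}f(x_i)\|$, $r_i=d(x_i,x^\star)$ and $\delta_i=d(x_{i-1},x_i)=cg_i^{q-1}$. We may assume that $e_k>0$. By $g$-convexity,
$$e_i\le g_ir_i,\qquad g_i\delta_i\le e_{i-1}-e_i\le g_{i-1}\delta_i.$$
Hence $g_i$ and $\delta_i$ are non-increasing. The cosine inequality at $x_i$, together with $\operatorname{Log}_{x_i}x_{i-1}=(\delta_i/g_i)\operatorname{grad}f(x_i)$, gives
$$r_{i-1}^2\ge r_i^2+\delta_i^2+2(\delta_i/g_i)\,e_i.\tag{1}$$

Let $p\le2$. Then $\delta_i/g_i\ge\delta_k/g_k$ and $e_i\ge e_k+(k-i)g_k\delta_k$ for $i\le k$. Summing (1) and using $r_k\ge e_k/g_k$ yields $D^2\ge(e_k/g_k+k\delta_k)^2$. Therefore
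$$e_k\le\max_{g\ge0}\ g\,(D-kcg^{q-1})=\kappa_p\frac{D^p}{(ck)^{p-1}}.$$

For any $p>1$, (1) gives $r_i\le D$. So $u_i=e_ic^{p-1}/D^p$ satisfies $u_i+u_i^q\le u_{i-1}$. Comparison with $x^\star$ in the first proximal problem gives $u_1\le1$. Put $v_i=u_i^{1-q}\ge1$. For $i\ge2$, convexity of $s\mapsto(1+s)^{1-q}$ on $[0,1]$ gives
$$v_{i-1}\le v_i(1+1/v_i)^{1-q}\le v_i-(1-2^{1-q}).$$
Thus $v_k\ge k(1-2^{1-q})$, as required. This recursion applies to every forward descent sequence with $r_i\le D$ and $u_1\le1$.

If $p=2$ and $f$ is $\mu$-strongly $g$-convex, then
$$f(P_f(x))\le f(x)-(c+\mu c^2/2)\,\|\operatorname{grad}f(P_f(x))\|^2.\tag{2}$$
Combining this with $g_i^2\ge2\mu e_i$ gives $e_{i-1}\ge(1+\mu c)^2e_i$. ∎

### B.2 The hard family

Hiding nested intervals behind walls of decreasing steepness is an idea from the one-dimensional lower bounds of Nemirovski and Yudin (1983). Here the intervals describe heights above a geodesic.

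Fix $R>0$ and Fermi coordinates on the given surface with $x_0=\gamma(R)$, and put $o=\gamma(0)$. Let $\varphi$ be a convex $C^1$ function on $[0,\infty)$ with $\varphi(0)=\varphi'(0)=0$. Its proximal map
$$J(r)=\operatorname*{argmin}_{s\ge0}\ \varphi(s)+\omega(|r-s|)$$
is the inverse of $s\mapsto s+c\varphi'(s)^{q-1}$. So $J$ is increasing and $1$-Lipschitz, and $0<J(r)\le r$ for $r>0$. We write $J^k$ for its $k$-th iterate.

Let $0<\eta<J^k(R)$. Choose an integer $B\ge(k+N+1)/\varepsilon$, and an integer $T$ so large that $\sigma=R/(T+1)$ satisfies $(4k+N+4)\sigma\le\eta$. Put $t_m=R-m\sigma$. Then choose $\beta\in(0,\sigma/2]$ so small that
$$\varphi(s)+\omega\big((r-s-2\beta)_+\big)>\varphi(J(r)+\beta)+\omega(r-J(r)+3\beta)\tag{3}$$
whenever $0\le r\le R$ and $0\le s\le J(r)-\sigma$. This is possible because these pairs $(r,s)$ form a compact set on which (3) holds with $\beta=0$.

All words below are over $\{1,\dots,B\}$ and have length at most $T$.

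**Lemma 8 (Nested sets).** *There are numbers $0<2\alpha_w\le\beta_w\le\beta$ and compact $g$-convex sets $K_w\subset\Sigma$ such that, with*
$$Z_w=K_w\cap\big(\{t\le t_{|w|+1}\}\cup\{u\ge2\alpha_w\}\big),$$
*the following hold.*

1. *$x_0\in K_w$, and $[0,R]\times[\alpha_w,\beta_w]\subseteq K_w\subseteq[0,R]\times[0,\beta_w]$.*
2. *If $v$ properly extends $w$, then $\alpha_v\ge2\alpha_w$ and $K_w\setminus Z_w\subseteq K_v\subseteq K_w$.*
3. *The sets $Z_v$, for $v$ ranging over the children of a word, are pairwise disjoint.*

*Proof.* We describe a recursive procedure that receives $w$ and $\beta_w$. It produces $\alpha_w$, a half-plane $E_w$ and a number $\zeta_w\in(0,2\alpha_w]$. We start it at the empty word with $\beta_\emptyset=\beta$.

Let $m=|w|$. If $m<T$, first run the procedure on the children $w1,\dots,wB$ in order, with $\beta_{w1}=\beta_w$ and $\beta_{w(j+1)}=\zeta_{wj}/2$. Then choose $\alpha_w>0$ such that $2\alpha_w\le\beta_w$ and $2\alpha_w\le\alpha_v$ for every child $v$.

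Use polar coordinates on $\Sigma$ about $\gamma(t_m)$, with the angle measured from $-\dot\gamma$ towards $\mathbf n$. On the compact set $[0,R]\times[\alpha_w,\beta_w]$ the angle lies in $(0,\pi)$, so it is at least some $\vartheta\in(0,\pi/2)$. Let $E_w$ be the closed half-plane of angles $[\vartheta,\vartheta+\pi]$. It contains this compact set. It also contains the quadrant $\{t\ge t_m,\ u\ge0\}$, whose angles form $[\pi/2,\pi]$.

The half-plane $E_w$ contains no point $\gamma(t)$ with $t<t_m$. Hence $u$ has a positive lower bound on the compact set $E_w\cap([0,t_{m+1}]\times[0,\beta_w])$. Let $\zeta_w\le2\alpha_w$ be such a bound. This completes the procedure.

Now define
$$K_w=\big([0,R]\times[0,\beta_w]\big)\cap\bigcap_{w'\preceq w}E_{w'}.$$
The intervals $[\alpha_w,\beta_w]$ shrink under extension, which gives (1) and $K_v\subseteq K_w$. A point of $K_w\setminus Z_w$ has $t>t_{m+1}$ and $0\le u<2\alpha_w$. For every proper extension $v$, it therefore lies in $E_v$ and has $u\le\beta_v$. This gives (2). Finally $Z_w\subseteq\{\zeta_w\le u\le\beta_w\}$, which gives (3). ∎

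Choose $0<\rho\le\frac13\min_w\alpha_w$ such that the sets in Lemma 8(3) are at distance at least $4\rho$ from each other. Note that $\beta+2\rho\le\sigma$. Put
$$V_w=\Lambda Q^{T-|w|}\big(d(\cdot,K_w)-\rho/2\big)_+^2,\qquad Q=\big(1+2\operatorname{diam}(K_\emptyset)/\rho\big)^2,$$
where $\Lambda\rho^2/4>T+\varphi(R)+H$.

Define $a\oplus b=a+\chi(b-a)$. This operation is $C^1$, jointly convex and non-decreasing in both arguments. It equals $a$ when $b\le a$, and it always lies between $\max\{a,b\}-\frac12$ and $\max\{a,b\}$. If $w^0,\dots,w^m=w$ are the prefixes of $w$, set
$$W_w=V_{w^0}\oplus\big(V_{w^1}\oplus(\cdots\oplus V_{w^m})\big),\qquad f_w=\varphi(d(\cdot,o))+W_w.$$
The function $W_w$ is non-negative, $C^1$ and $g$-convex. It is non-decreasing in each distance $d(\cdot,K_{w^j})$, and it vanishes within distance $\rho/2$ of $K_w$. Since $K_w$ contains $x_0$ and $(0,\alpha_w)$,
$$f_w(x_0)=\varphi(R),\qquad 0\le \inf f_w\le\varphi(\eta).\tag{4}$$
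The hard family is $\{f_{\bar w}:|\bar w|=T\}$.

**Lemma 9 (Locality).** *(i) If $f_w(x)\le\varphi(R)+H$, then $d(x,K_w)<\rho$. In particular $\operatorname{diam}(A_H)\le R+\eta$, and $f_w$ has a minimiser.*

*(ii) If $v\succeq w$ and $d(x,Z_w)\ge\rho$, then $f_v(x)=f_w(x)$.*

*Proof.* Part (i) follows from $W_w\ge V_w-T$ and the choice of $\Lambda$.

For (ii), it suffices to show that $V_v(x)\le V_w(x)$ for every proper extension $v$ of $w$. Suppose first that $d(x,K_w)\ge\rho$. Then
$$d(x,K_v)-\rho/2\le d(x,K_w)-\rho/2+\operatorname{diam}(K_\emptyset)\le\sqrt Q\,\big(d(x,K_w)-\rho/2\big),$$
which is enough. Otherwise the point of $K_w$ nearest to $x$ is not in $Z_w$, so it lies in $K_v$. In that case $d(x,K_v)=d(x,K_w)$, which is again enough. ∎

**Lemma 10 (Location of the proximal point).** *Let $|w|=m$, $d(x,Z_w)\ge2\rho$ and $f_w(x)\le\varphi(R)+H$. Then $d(x,o)\ge t_m-2\sigma$. Moreover, if $v\succeq w$ and $t_{|v|}\le J(t_{m+1})-\sigma$, then $y=P_{f_v}(x)$ satisfies $d(y,Z_v)\ge2\rho$.*

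*Proof.* By Lemma 9(i), $x$ is within distance $\rho$ of a point $(r,u)\in K_w\setminus Z_w$. Thus $r>t_{m+1}$ and
$$d(x,\gamma(r))\le2\alpha_w+\rho\le2\beta\le\sigma.$$
This proves the first claim. For the second, note that $v$ extends $w$ properly. We treat the two parts of $Z_v$ in turn.

*Height.* Let $\Pi$ be the projection onto the tube $\{d(\cdot,\gamma)\le\alpha_v+\rho\}$. The tube contains $o$, and it contains $x$ because $\alpha_v\ge2\alpha_w$. For $u\ge0$, $\Pi$ sends $(t,u)$ to $(t,\min\{u,\alpha_v+\rho\})$. By Lemma 8(1), it therefore maps $K_{w'}$ into itself for every prefix $w'$ of $v$, since $\alpha_{w'}\le\alpha_v$.

Being $1$-Lipschitz, $\Pi$ increases none of the distances to $x$, to $o$ or to these sets. So it does not increase the proximal objective, and $y=\Pi y$ by uniqueness. As $\alpha_v\ge3\rho$, the point $y$ is at distance at least $2\rho$ from $\{u\ge2\alpha_v\}$.

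*Progress.* Let $s=d(y,o)$. The proximal objective at $y$ is at least the left side of (3). At the point $(J(r),\alpha_v)\in K_v$, it is at most the right side. Hence $s>J(r)-\sigma\ge t_{|v|}$. On the other hand, every point of $K_v$ with $t\le t_{|v|+1}$ is within distance $t_{|v|}-\sigma+\beta\le t_{|v|}-2\rho$ of $o$. ∎

**Lemma 11 (Progress of a confined method).** *If $\bar w$ is a uniformly random word of length $T$, then every $H$-confined $(k,N)$-method satisfies $f_{\bar w}(\hat x)\ge\varphi(J^k(R)-\eta)$ with probability at least $1-\varepsilon$.*

*Proof.* Condition on the randomness of the method, and regard its output as one more local call. We expose the letters of $\bar w$ in order. Until a failure is declared, we maintain an exposed prefix $w$ that determines all answers so far. The unexposed letters remain independent and uniform. Write $\tau=t_{|w|}$, so that initially $\tau=R$.

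The next query $x$ is determined by $w$. Expose one more letter, obtaining $w'$, and declare failure if $d(x,Z_{w'})<2\rho$. At most one child of $w$ causes a failure, so its conditional probability is at most $1/B$. In the absence of failure, $f_{\bar w}=f_{w'}$ near $x$ by Lemma 9(ii). Thus $w'$ determines the answer to a local call, and it determines whether a step call is refused.

If a step call is accepted, expose letters up to the shortest prefix $v$ with $t_{|v|}\le J(\tau-2\sigma)-\sigma$. By Lemma 10 applied to $w'$, and by Lemma 9(ii), we have $f_{\bar w}=f_v$ near $P_{f_v}(x)$. This point is then a local, hence global, minimiser of the proximal objective of $f_{\bar w}$. So $v$ determines the answer.

A local call lowers $\tau$ by $\sigma$. After a step call, accepted or refused, its new value is at least $J(\tau)-4\sigma$. Since $J$ is increasing and $1$-Lipschitz, after $i$ step calls and $j$ local calls we have
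$$\tau\ge J^i(R)-(4i+j)\sigma\ge J^k(R)-\eta+3\sigma.$$
In particular the letters never run out.

The total failure probability is at most $(k+N+1)/B\le\varepsilon$. Without failure, either $f_{\bar w}(\hat x)>\varphi(R)$, or Lemma 10 gives $d(\hat x,o)\ge\tau-2\sigma\ge J^k(R)-\eta$. The claim follows in both cases. ∎

### B.3 Proof of Theorem 3

Take $R<D$ and $\eta<D-R$, so that $\operatorname{diam}(A_H)<D$.

For (a), define $g$ by $kcg^{q-1}=R/q$, and let
$$\varphi(s)=g\big(\sqrt{s^2+\eta^2}-\eta\big).$$
Then $\varphi'\le g$, so $J^k(R)\ge R-kcg^{q-1}=R/p$. Also $g(s-\eta)\le\varphi(s)\le gs$. For $\eta<R/p$, Lemma 11 and (4) give an error of at least
$$g\,(R/p-3\eta)=\kappa_p\frac{R^p}{(ck)^{p-1}}-3g\eta.$$
It remains to take $R$ close to $D$ and $\eta$ small. The initial gap is at most $gR\le D^p/c^{p-1}$, as claimed in Section 2.

For (b), let $\varphi(s)=\mu s^2/2$. Then every $f_w$ is $\mu$-strongly $g$-convex, and $J^k(R)=(1+\mu c)^{-k}R$. The error is at least $\varphi(J^k(R)-\eta)-\varphi(\eta)$, and the initial gap is positive and at most $\varphi(R)$. Take $\eta$ small. ∎

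### B.4 Proof of Theorem 4

Let $n=\dim\mathcal M$. Carry out the construction of Section B.3 in $\mathbb R^n$, with $x_0=0$, diameter bound $1$ and height $h$. For (b), use a constant $\mu'$ slightly larger than $\mu$. Let $U$ be the closed ball of radius $2$. In this proof $d$ denotes Euclidean distance.

*Smoothing.* Convolve each $W_w$ with a smooth even probability density supported in a ball of radius $\varsigma\le\rho/2$. Call the resulting objective $\tilde f_w$. For both choices of $\varphi$, it is $C^\infty$ with positive definite Hessian. It equals $f_w$ on $K_w$, and $\tilde f_w\ge f_w$ by Jensen's inequality. Lemma 9(ii) holds for these functions with $3\rho/2$ in place of $\rho$.

*Changing the metric.* Let $\mathfrak g_D$ be $D^{-2}$ times the pull-back of the metric of $\mathcal M$ under $x\mapsto\operatorname{Exp}_{x_0}(Dx)$. As $D\to0$, it converges smoothly on $U$ to the Euclidean metric, and its distance $d_D$ converges uniformly to $d$. For small $D$, the ball $U$ is convex with unique geodesics, and $d_D(x,\cdot)^p$ is strictly $g$-convex on it.

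As $(\varsigma,D)\to0$, the objectives $\tilde f_v(y)+\omega(d_D(x,y))$ converge uniformly on $U\times U$ to $f_v(y)+\omega(d(x,y))$. The limit has a unique minimiser over $U$ for each $x$. By compactness, the minimisers converge uniformly in $x$. In the situation of Lemma 10, $P_{f_v}(x)$ lies in a sublevel set contained in $U$. Hence, for small $\varsigma$ and $D$, the new proximal point is at distance more than $3\rho/2$ from $Z_v$.

Fix such a $\varsigma$. The Christoffel symbols of $\mathfrak g_D$ tend to zero and the family is finite. So for small $D$, every $\tilde f_w$ is $g$-convex for $\mathfrak g_D$, and is $\mu$-strongly $g$-convex in case (b). Its sublevel set at height $h$ has $d_D$-diameter at most $1$.

The proof of Lemma 11 now applies to the new family. Indeed, it needs $\tilde f_{\bar w}=\tilde f_v$ only near points at distance more than $3\rho/2$ from $Z_v$. Accepted queries satisfy the hypotheses of Lemma 10 because $\tilde f_w\ge f_w$.

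Finally, multiply the metric by $D^2$ and the functions by $D^p$. This preserves the proximal map and, when $p=2$, the strong convexity constant. ∎

### B.5 Proof of Corollary 5

Set $G(x)=P_f(x)$ for $x\in A_0$ and $G(x)=P_f(x_0)$ otherwise. This is a forward descent map, because $f(x)>f(x_0)$ outside $A_0$. Once $f(x_0)$ is known, a call to $G$ is simulated by one local call and one accepted step call. Apply Theorem 3 or 4 with $N+k+1$ local calls.

In the strongly convex case, use the proximal parameter $c'>0$ with $c'+\mu c'^2/2=c$. By (2), $G$ has descent constant $c$, and $(1+\mu c')^2=1+2\mu c$. ∎

## Appendix C. Proofs for the results in Section 3

We take $x_0=0$. Both lower bounds use the smoothed maximum $S$ of Lemma 12 and the rotation argument of Lemma 13. We write $X_l$ for the span of the first $l$ coordinates. Our norms carry weights, which can be removed by rescaling the coordinates.

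### C.1 Proof of Theorem 6(a)

Put $n=2k+1$, $\nu=D^2/(16cn^2)$ and $\Lambda=2H/\nu+6n$. Use coordinates $a,b_1,\dots,b_n$ with squared norm $na^2+\sum_ib_i^2$, and define
$$F(a,b)=\chi(2n+1-a)+\Lambda S(z),\qquad z_i=a-b_i-2i.$$
The linear part of $(a,b)\mapsto z$ has squared operator norm at most $2$, so $\nabla F$ is $3\Lambda$-Lipschitz. We have $F(0)=2n+\frac12<3n$. The minimum of $F$ is $0$. It is attained at $a=2n+1$, $b_i=2n+1-2i$, which has norm at most $4n^{3/2}$.

At $0$, all entries of $z$ are idle in the sense of Lemma 12. On $X_l$ with $1\le l\le n$, we have $b_i=0$ for $i\ge l$, so the entries $i>l$ are idle. Thus near each point of $X_l$, the function $F$ depends only on the first $l+1$ coordinates. Moreover, for $(a,b)\in X_l$ and $l\le n$,
$$a\ge2l+1\quad\Longrightarrow\quad F(a,b)\ge\Lambda/2>F(0)+H/\nu,\tag{5}$$
since then $z_l\ge1$.

Let $(a',b')$ be the proximal point, with parameter $n$, of a point $(a,b)\in X_l$ with $F(a,b)\le F(0)+H/\nu$. Write $z'$ for the value of $z$ there and $\lambda=\nabla S(z')$. The optimality conditions are
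$$a'-a=\chi'(2n+1-a')-\Lambda\sum_i\lambda_i\le1,\qquad b_i'-b_i=n\Lambda\lambda_i\ge0.$$
By (5), $a'<2l+2$. For $i\ge l+1$ we get $z_i'<0$, so $\lambda_i=0$ and $b_i'=0$. Hence the confined proximal map sends $X_l$ into $X_{l+1}$.

By Lemma 13 with $s=1$, there is a rotated copy $F_O$, in any dimension at least $n+k+2=3k+3$, for which $O^\top\hat x\in X_k$. By (5), the error is at least $\min\{\Lambda/2,\ \chi(2n-2k)\}\ge n$.

Now put $f(x)=\nu F_O(x/r)$ with $r=D/(4n^{3/2})$. The parameter $c$ for $f$ corresponds to $c\nu/r^2=n$ for $F_O$, and the height $H$ corresponds to $H/\nu$. The function $f$ has a minimiser of norm at most $D$. Its gradient has Lipschitz constant at most
$$\frac{3\Lambda\nu}{r^2}=\frac{96Hn^3}{D^2}+\frac{18n^2}{c}\le L,$$
because $n\le3k$. The error is at least $\nu n\ge D^2/(48ck)$. ∎

### C.2 Proof of Theorem 6(b)

The method combines a momentum step in the style of Güler (1992) with a projection onto a separating half-space, as in Solodov and Svaiter (1999).

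First take $k$ proximal point steps, reaching $y$. By Proposition 2, $f(y)-f^\star\le D^2/(4ck)\le H$. Set $z=x_0$ and $\Gamma=ck$. The energy
$$E=\Gamma\,(f(y)-f^\star)+\tfrac12\|z-x^\star\|^2$$
is then at most $D^2$. Next perform $2k$ rounds, none of which increases $f(y)$. In each round put
$$\delta=\min\{\theta\Gamma,\sqrt{c\Gamma}\},\qquad x=\frac{\Gamma y+\delta z}{\Gamma+\delta},$$
and compute $\Delta=f(x)-f(y)$ by a local call.

*Proximal round: $\Delta\le H$.* Then $x\in A_H$. Compute $y'=P_f(x)$ and $g=(x-y')/c=\nabla f(y')$. Replace $z$ by $z-\delta g$, $\Gamma$ by $\Gamma+\delta$, and $y$ by the better of $y$ and $y'$. By convexity, the first term of $E$ increases by at most
$$\langle g,(\Gamma+\delta)y'-\Gamma y-\delta x^\star\rangle=-c(\Gamma+\delta)\|g\|^2+\delta\langle g,z-x^\star\rangle.$$
The second term changes by $-\delta\langle g,z-x^\star\rangle+\delta^2\|g\|^2/2$. Since $\delta^2\le c\Gamma$, the energy does not increase.

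*Cutting round: $\Delta>H$.* Let $g=\nabla f(x)$. Then
$$\langle g,z-x^\star\rangle=\frac\Gamma\delta\langle g,x-y\rangle+\langle g,x-x^\star\rangle\ge\frac\Delta\theta,\qquad\|g\|^2\le2L(f(x)-f^\star)\le4L\Delta.$$
Replace $z$ by $z-\Delta g/(\theta\|g\|^2)$. The energy falls by at least
$$\frac{\Delta^2}{2\theta^2\|g\|^2}\ge\frac{H}{8L\theta^2}=\frac{D^2}k.$$

There are thus at most $k$ cutting rounds, and at least $k$ proximal rounds. If at least $k/2$ proximal rounds have $\delta=\theta\Gamma$, then at the end $\Gamma\ge ck(1+\theta)^{k/2}$. Otherwise at least $k/2$ have $\delta=\sqrt{c\Gamma}$. Each of these raises $\sqrt\Gamma$ by at least $\sqrt c/3$, because $\Gamma\ge c$, so at the end $\Gamma\ge ck^2/36$. The output $y$ has error at most $D^2/\Gamma$, and the number of calls is at most $k+1+6k\le8k$.

The last hypothesis of the theorem gives $\theta\ge4\log(k)/k$. Since $4\log(k)/k\le2$ and $\log(1+s)\ge s/2$ on $[0,2]$, it follows that $(1+\theta)^{k/2}\ge k$. ∎

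### C.3 Proof of Theorem 7

Dividing $f$ by $\mu$ replaces $(L,c)$ by $(L/\mu,\mu c)$, so we may assume that $\mu=1$. Put
$$n=\Big\lfloor\min\Big\{\frac{\sqrt L}{20},\frac1{128c}\Big\}\Big\rfloor\ge5,\qquad M=64n^2,\qquad I=1+\Big\lceil\frac{4k}{n+1}\Big\rceil,\qquad s_m=64^{-m}.$$

**The function.** We chain $I$ blocks like the one in Section C.1. Block $m$ has coordinates $a_m,b_{m,1},\dots,b_{m,n}$, in this order, and
$$\|x\|^2=\sum_ms_m\Big(na_m^2+\sum_ib_{m,i}^2\Big).$$
With $a_{I+1}=0$, define $z_m\in\mathbb R^{n+1}$ and $F$ by
$$z_{m,i}=a_m-b_{m,i}-2i\quad(i\le n),\qquad z_{m,n+1}=\frac{a_m-2n-2}8-\frac{a_{m+1}}{128},$$
$$F(x)=\tfrac12\|x\|^2-Ms_1a_1+2M\sum_{m=1}^Is_mS(z_m).$$
Increments satisfy $\sum_ms_m\|\Delta z_m\|^2\le3\|\Delta x\|^2$. So $F$ is $1$-strongly convex, and its gradient has Lipschitz constant at most $1+6M\le400n^2\le L$.

Let $X(m,j)$ be the span of the coordinates up to $b_{m,j}$, or up to $a_m$ if $j=0$. On this subspace, all entries of later blocks are negative. If $j<n$, each $z_{m,i}$ with $i>j+1$ is either negative or at most $z_{m,j+1}-2$, and so is idle. At $0$, all entries are negative. Hence near each point of $X_l$, the function $F-\frac12\|\cdot\|^2$ depends only on the first $l+1$ coordinates.

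Write $\lambda_m=\nabla S(z_m)$, $\xi_m=\lambda_{m,n+1}\in[0,1]$ and $\xi_0=1$. Then
$$\frac{\partial F}{\partial b_{m,i}}=s_m(b_{m,i}-2M\lambda_{m,i}),\qquad\frac{\partial F}{\partial a_m}=s_m\Big(na_m+2M\sum_{i\le n}\lambda_{m,i}+\frac M4\xi_m-M\xi_{m-1}\Big).\tag{6}$$
Since $\lambda_{m,i}>0$ forces $z_{m,i}>0$,
$$\frac{\partial F}{\partial b_{m,i}}=0\quad\Longrightarrow\quad0\le b_{m,i}=2M\lambda_{m,i}\le(a_m-2i)_+.\tag{7}$$

**Each block drives the next.** We claim that $\xi_{m-1}\ge\frac12$ whenever $a_m\le64n$ and all partial derivatives in blocks $1,\dots,m-1$ vanish.

By (6), $a_l\le64n$ for all $l\le m$. Suppose inductively that $l<m$ and $\xi_{l-1}\ge\frac12$. Then (6) and (7) give
$$M/4\le na_l+\sum_ib_{l,i}\le2n(a_l)_+,$$
so $a_l\ge8n$. It follows from (6) that $\sum_{i\le n}\lambda_{l,i}\le\frac12$. Also
$$z_{l,n+1}\ge\frac{6n-2}8-\frac n2=\frac{n-1}4\ge1.$$
So the entries of $\lambda_l$ sum to one, and $\xi_l\ge\frac12$. This proves the claim.

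**Points with small gradient.** Let $y_m(a)$ minimise $F$ subject to $a_m=a$, and put $\Phi_m(a)=F(y_m(a))$. The function $\Phi_m$ is convex, with derivative $\partial F/\partial a_m$ evaluated at $y_m(a)$.

Let $0\le a\le2n+2$. Setting all later blocks to zero makes $z_{m,n+1}$ and all later entries non-positive, and so increases no term of $F$. These blocks therefore vanish at $y_m(a)$, and $\xi_m=0$ there. By the claim, (6), (7) and the bound $2na\le M/4$,
$$\tfrac14Ms_m\le-\Phi_m'(a)\le Ms_m.\tag{8}$$
In particular $\Phi_m$ decreases on $(-\infty,2n+2]$. All other partial derivatives vanish at $y_m(a)$, so
$$c\|\nabla F(y_m(a))\|^2=\frac{c\,\Phi_m'(a)^2}{ns_m}\le\tfrac12Ms_m.$$
Together with (8), this gives
$$F(y_m(a))+c\|\nabla F(y_m(a))\|^2\le\Phi_m(a-2)\qquad(2\le a\le2n+2).\tag{9}$$

**The descent map.** Let $j\le n-2$, and consider the minimiser of $F$ on $X(m,j)$. There $\partial F/\partial a_m=0$, and $\xi_m=0$ by idleness. If $a_m\ge2j+3$, then $z_{m,j+1}\ge1$, so $\sum_{i\le n}\lambda_{m,i}=1$. This makes $\partial F/\partial a_m$ positive in (6), a contradiction. Hence $a_m<2j+3$, and
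$$\min_{X(m,j)}F\ge\Phi_m(2j+4).\tag{10}$$

Given $x$, take the smallest subspace $X(m,j)$ with $j\le n-2$ that contains it, and set $G(x)=y_m(2j+6)$. If there is no such subspace, let $G(x)$ be the minimiser of $F$. By (9) and (10), $G$ is a $2$-forward descent map with constant $c$. By (7), $y_m(2j+6)\in X(m,j+2)$. Thus $G(X_l)\subseteq X_{l+4}$ for all $l$.

**The bound.** Apply Lemma 13 with $s=4$. It needs dimension $I(n+1)+k+1\le5k+\sqrt L$, and it gives $O^\top\hat x\in X_{4k}\subseteq X(I,0)$. By (8) and (10), the error is at least
$$\Phi_I(4)-\Phi_I(2n+2)\ge16n^3s_I.$$
On the other hand, $F(0)=0$, $\nabla F(0)\neq0$, and $F\ge s_1(na_1^2/2-Ma_1)\ge-2048n^3s_1$. The ratio of the error to the initial gap is therefore at least
$$2^{-7}\,64^{1-I}\ge2^{-13}\exp\big(-17k/(n+1)\big).$$
Finally, $1/(n+1)\le\max\{128c,\ 20/\sqrt L\}$. ∎

## Appendix D. Auxiliary lemmas

Both lemmas are versions of standard tools. Smoothed maxima of shifted coordinates are used by Guzmán and Nemirovski (2015). The rotation argument goes back to Nemirovski and Yudin (1983); see also Carmon et al. (2020a).

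**Lemma 12 (Smoothed maximum).** *Let*
$$S(z)=\max\Big\{\langle\lambda,z\rangle-\tfrac12\|\lambda\|^2:\ \lambda\ge0,\ \sum_i\lambda_i\le1\Big\}.$$
*Then $S$ is convex, non-negative and non-decreasing, and $S(z)=S(z_+)$. Its gradient is the maximiser $\lambda$. This gradient is $1$-Lipschitz and satisfies $\lambda_i\le(z_i)_+$. If some $z_i\ge1$, then $\sum_j\lambda_j=1$ and $S(z)\ge\frac12$.*

*Call an entry $j$ idle if $z_j<0$, or if $z_j<z_i-1$ for some $i$. Then $\lambda_j=0$, and near $z$ the function $S$ does not depend on the idle entries.*

*Proof.* The maximiser is the projection of $z$ onto the constraint set. Thus $\lambda_i=(z_i-\ell)_+$ for some $\ell\ge0$, with $\ell=0$ unless $\sum_i\lambda_i=1$. This formula and the definition of $S$ give the first group of statements. Since $\lambda_i\le1$, we have $\ell\ge z_i-1$ for every $i$. So $\lambda_j=0$ for idle $j$, and idleness is an open condition. ∎

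**Lemma 13 (Resisting rotation).** *Let $F=\frac\mu2\|\cdot\|^2+\Psi$ on $\mathbb R^m$, where $\mu\in\{0,1\}$ and $\Psi$ is convex and differentiable. Suppose that near each point of $X_l$, the function $\Psi$ depends only on the first $l+1$ coordinates. Let $G$ be a possibly partial map with $G(X_l)\subseteq X_{l+s}$ for all $l$, where $s\ge1$ and $X_l=\mathbb R^m$ for $l\ge m$. Fix $m'\ge m+k+1$. For an $m'\times m$ matrix $O$ with orthonormal columns, put*
$$F_O(x)=\tfrac\mu2\|x\|^2+\Psi(O^\top x),\qquad G_O(x)=OG(O^\top x)+(1-\mu)(x-OO^\top x).$$
*For every deterministic method making $k$ calls in total, each a local call to $F_O$ or a call to $G_O$, there is an $O$ with $O^\top\hat x\in X_{sk}$.*

*Moreover $F_O(x)\ge F(O^\top x)$, and the two functions have the same infimum. If $\mu=0$ and $G$ is a confined proximal map of $F$, then $G_O$ is that of $F_O$. If $\mu=1$ and $G$ is a forward descent map for $F$, then $G_O$ is one for $F_O$ with the same constant.*

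*Proof.* When the method makes its $i$-th query $x$, choose the next $s$ columns of $O$, or all that remain, orthogonal to the earlier columns and to all queries so far. Every later column will also be orthogonal to $x$, so $O^\top x\in X_{s(i-1)}$. The answer, including a refusal, then depends only on the columns already chosen. At the end, choose the remaining columns orthogonal to the earlier columns, to all queries and to $\hat x$. The dimension $m'$ leaves room for all these choices.

The other statements follow from the identity $F_O(x)=F(O^\top x)+\frac\mu2\|x-OO^\top x\|^2$. ∎
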